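# Graphical Limits of Maximal Monotone Mappings and the Solution Sets of Weak Vector Variational Inequalities in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonempty graphical limits of maximal monotone mappings are determined in every infinite-dimensional Banach space, for finitely many criteria ordered by a pointed closed convex cone with nonempty interior. Limits are taken along nets, and sequences suffice when the dual space is separable. For one criterion in a reflexive space, the limits are exactly the representable mappings; this is the converse of a theorem of García and Lassonde. For one criterion in a nonreflexive space, and for two or more criteria in any infinite-dimensional space, every monotone mapping with nonempty closed graph is a limit. These results are applied to set-valued weak vector variational inequalities over closed convex sets with nonempty interior, in spaces with separable dual. We determine exactly the spaces in which graphical convergence of maximal monotone data to a nonempty-valued limit forces Painlevé-Kuratowski upper convergence of the solution sets.

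## 1. Introduction

Vector variational inequalities go back to Giannessi [1], and the behaviour of their solutions under perturbation has been studied in many settings. In [2], Cheng and Zhu proved semicontinuity of the solution map of a parametric problem in Euclidean space. In [3], Lignola and Morgan treated sequences of scalar pseudomonotone problems in reflexive Banach spaces.

In [4], Fang, Li and Teo considered set-valued weak vector variational inequalities in Banach spaces, with mappings that converge continuously or graphically. They stated that graphical convergence and uniform boundedness imply upper convergence of the solution sets. Their proof extracts a norm convergent subsequence from a bounded sequence of operators, so it applies in finite dimensions. In infinite dimensions, a more basic question has to be answered first: *which problems are graphical limits of monotone problems?*

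For one criterion in finite dimensions, a nonempty graphical limit of maximal monotone mappings is maximal monotone [5, Theorem 12.32]. In [6], García and Lassonde proved that, in a reflexive space, the lower limit of such a sequence is representable in the sense of [7]. It need not be maximal, and it can even be a single point (see [9]). In [8], Bueno, García and Marques Alves proved representability in arbitrary Banach spaces for sequences of Gossez type (D). The recent paper [10] studies the graphical approximation of mappings that are themselves maximal. To our knowledge, the class of limits has not been identified in any infinite-dimensional space.

In this paper, we identify it in all of them. Let $X$ be an infinite-dimensional Banach space and let $\mathbb R^m$ be ordered by a pointed closed convex cone $C$ with nonempty interior. Theorem 4.3 shows that the nonempty graphical limits of nets of maximal $C$-monotone mappings are exactly the following.

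| | $X$ reflexive | $X$ nonreflexive |
|---|---|---|
| $m=1$ | the representable mappings | all closed monotone mappings |
| $m\ge 2$ | all closed $C$-monotone mappings | all closed $C$-monotone mappings |

Sequences suffice when $X^*$ is separable. Except in the upper right entry, the approximating mappings can be chosen single-valued, everywhere defined and Lipschitz. It follows that the theorem of [6] characterizes reflexivity (Corollary 4.4).

We then return to the solution sets, for separable $X^*$ and a closed convex constraint set with nonempty interior. Graphical convergence of maximal monotone data to a nonempty-valued limit always gives upper convergence if and only if $\dim X<\infty$, or $m=1$ and $X$ is reflexive (Theorem 5.3). For $m\ge2$ and $\dim X=\infty$, we find all possible cluster points of solutions, provided the domain of the limit meets the interior of the constraint set (Theorem 5.2). An example in $\ell^2$ shows that [4, Corollary 3.3] fails even for Lipschitz monotone data. We do not treat infinitely many criteria or lower convergence of the solution sets.

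Our nonreflexive construction adapts the skew operator of Gossez [11]. That operator was carried to $c_0$ by Bueno and Svaiter [12], and to further spaces with bases, and the spaces containing them, by Bauschke, Borwein, Wang and Yao [13]. We also recall, without being able to give a reference, that such operators have been coupled with Lipschitz graphs in recent work on Rockafellar's sum problem. We claim no priority for that device or for Lemma 3.2.

The paper has four more sections. Section 2 fixes the notation and lists the known results that we use. Section 3 approximates finite monotone sets by maximal ones. Section 4 classifies the graphical limits, and Section 5 deals with the solution sets.

## 2. Preliminaries

Let $X$ be a real Banach space and $Y=\mathbb R^m$. Let $C\subset Y$ be a pointed closed convex cone, and fix $e\in\operatorname{int}C$. When $m=1$, we take $C=\mathbb R_+$ and $e=1$. The set
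$$B=\{\mu\in Y^*\mid \mu\ge0\text{ on }C,\ \mu(e)=1\}$$
is compact and spans $Y^*$.

We write $\langle t,x\rangle$ for the value of $t\in L(X,Y)$ at $x$. For $y\in Y$ and $f\in X^*$, the operator $y\otimes f$ is $h\mapsto f(h)y$. A mapping $T:X\to2^{L(X,Y)}$ may have empty values and is identified with its graph. Thus "nonempty" and "closed" refer to the graph, whereas "nonempty-valued" means that $T(x)\neq\emptyset$ for all $x\in X$. The space $X\times L(X,Y)$ carries the maximum norm, and $d$ denotes distance.

For $K\subset X$, the solution set of the set-valued weak vector variational inequality is
$$I(T,K)=\{x\in K\mid \exists t\in T(x)\text{ such that }\langle t,y-x\rangle\notin-\operatorname{int}C\ \ \forall y\in K\}.$$

**Definition 2.1** (see [5]). For a net of sets $D_\alpha$ in a normed space, put
$$\liminf D_\alpha=\{z\mid d(z,D_\alpha)\to0\},\qquad \limsup D_\alpha=\{z\mid \liminf d(z,D_\alpha)=0\}.$$
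If both sets equal $D$, then $D_\alpha$ converges to $D$ in the sense of Painlevé-Kuratowski. Mappings *converge graphically* when their graphs converge in this sense.

**Definition 2.2.** A mapping $T$ is *$C$-monotone* if $\langle t-t',x-x'\rangle\in C$ for all $(x,t),(x',t')\in T$. It is *maximal* if it has no proper $C$-monotone extension.

Lower limits of $C$-monotone mappings are closed and $C$-monotone. A continuous $C$-monotone mapping $\Phi:X\to L(X,Y)$ is maximal. Indeed, if $\Phi\cup\{(x,t)\}$ is $C$-monotone, testing at $x+sh$ and letting $s\downarrow0$ gives $\langle\Phi(x)-t,h\rangle\in C$ for all $h$. Since $C$ is pointed, $t=\Phi(x)$.

For $z=(x,x^*)$ and $w=(y,y^*)$ in $X\times X^*$, put
$$q(z)=\langle x^*,x\rangle,\qquad [z,w]=\langle x^*,y\rangle+\langle y^*,x\rangle .$$
Then $q(z-w)=q(z)+q(w)-[z,w]$.

**Definition 2.3** (see [7]). A nonempty set $T\subset X\times X^*$ is *representable* if there is a convex, norm lower semicontinuous function $\psi:X\times X^*\to\mathbb R\cup\{+\infty\}$ with $\psi\ge q$ and $T=\{\psi=q\}$.

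**Proposition 2.4** (see [14–17]).

(i) *If $X$ is reflexive, $M\subset X\times X^*$ is maximal monotone and $z\in X\times X^*$, then $q(b-z)=-\|b-z\|^2$ for some $b\in M$.*

(ii) *A nonempty-valued monotone mapping $X\to2^{X^*}$ is locally bounded.*

(iii) *A nonreflexive Banach space contains either an isomorphic copy of $\ell^1$ or a weakly Cauchy basic sequence that is not weakly convergent.*

(iv) *For $v^{**}\in X^{**}$ and a finite set $G\subset X^*$, some $v\in X$ with $\|v\|\le\|v^{**}\|+1$ agrees with $v^{**}$ on $G$.*

Part (i) is Rockafellar's surjectivity theorem in the form of [14, Section 29], part (ii) is in [15], and part (iv) is Helly's lemma. Part (iii) combines the Eberlein-Šmulian theorem, Rosenthal's theorem [17] and the selection principle [16, Theorem 1.5.6].

We also need the following standard fact.

**Lemma 2.5.** *Let $\dim X=\infty$, let $H\subset X$ and $G\subset X^*$ be finite, and let $k\in\mathbb N$. There are $u_0,\dots,u_k\in X$ and $u_0^*,\dots,u_k^*\in X^*$ with*
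$$\|u_i\|=1,\qquad \|u_i^*\|\le3,\qquad u_i^*(u_j)=\delta_{ij},$$
*such that $G$ vanishes at every $u_i$ and every $u_i^*$ vanishes on $H$.*

*Proof.* Choose finitely many norm-one functionals $f$ with $\max_f|f(x)|\ge\|x\|/2$ on $\operatorname{span}H$. Let $u_0$ be a unit vector annihilated by them and by $G$. For $x\in\operatorname{span}H$,
$$\|u_0-x\|\ge\max\{\|x\|/2,\,1-\|x\|\}\ge1/3 .$$
The Hahn-Banach theorem gives $u_0^*$. Add $u_0$ to $H$ and $u_0^*$ to $G$, and repeat. □

## 3. Approximation of finite monotone sets

We first interpolate a finite set, up to a small error, by a Lipschitz monotone mapping. No lattice property of $C$ is needed.

**Lemma 3.1.** *Let $\dim X=\infty$, let $\{(x_i,t_i)\}_{i=1}^n$ be $C$-monotone, let $H\subset X$ and $G\subset X^*$ be finite, and let $\varepsilon>0$. Then there exist*

- *a continuous linear projection $P$ onto a finite-dimensional subspace $E\supset H$, with $G$ vanishing on $\ker P$,*
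- *points $x_i'\in E$, a number $\eta>0$, and a Lipschitz mapping $\Phi:X\to L(X,Y)$,*

*such that, for all $x,x'\in X$ and all $i$,*
$$\Phi(x)=\Phi(Px)\circ P,\tag{3.1}$$
$$\langle\Phi(x)-\Phi(x'),x-x'\rangle\in\eta\|Px-Px'\|^2e+C,\tag{3.2}$$
$$\|(x_i',\Phi(x_i'))-(x_i,t_i)\|\le\varepsilon.\tag{3.3}$$

*Proof.* Apply Lemma 2.5 to the points $x_j$ and the components of the $t_j$. For small $\rho>0$, put
$$x_i'=x_i+\rho u_i,\qquad t_i'=t_i+\rho\, e\otimes u_i^*,\qquad f_i=u_i^*/\rho .$$
Then $\|(x_i',t_i')-(x_i,t_i)\|\le\varepsilon/2$ and $f_i(x_j')=\delta_{ij}$. For $i\ne j$,
$$D_{ij}:=\langle t_i'-t_j',x_i'-x_j'\rangle=\langle t_i-t_j,x_i-x_j\rangle+2\rho^2e\in\operatorname{int}C .$$

For $N>0$, consider the linear system
$$2Nc_{kl}+\sum_{j\ne k}c_{kj}+\sum_{j\ne l}c_{lj}=D_{kl}\qquad(k\ne l)\tag{3.4}$$
in the unknowns $c_{kl}=c_{lk}\in Y$. For large $N$ it has a unique solution, and $2Nc_{kl}\to D_{kl}$ as $N\to\infty$. Fix $N$ so that all $c_{kl}\in C$. Put $g_{ij}=f_i-Nf_j$ and
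$$\Psi(x)=\sum_{i\ne j}\max\{g_{ij}(x),0\}\;c_{ij}\otimes g_{ij}.$$
Every term is Lipschitz and $C$-monotone. Since $\Psi(x_k')=\sum_{j\ne k}c_{kj}\otimes g_{kj}$, equation (3.4) says that
$$\langle\Psi(x_k')-\Psi(x_l'),x_k'-x_l'\rangle=D_{kl}.$$
Hence the operators $r_i=t_i'-\Psi(x_i')$ satisfy $\langle r_i-r_j,x_i'-x_j'\rangle=0$.

Put $b=\sum_i\langle r_i,x_i'\rangle\otimes f_i$ and $s_i=r_i-b$. Then $\langle s_i,x_j'\rangle=\langle r_i-r_j,x_j'\rangle$ is antisymmetric in $(i,j)$. Define a linear mapping $A:X\to L(X,Y)$ by
$$\langle A(x),h\rangle=\sum_if_i(x)\langle s_i,h\rangle-\sum_if_i(h)\langle s_i,x\rangle-\sum_{i,j}f_i(x)f_j(h)\langle s_i,x_j'\rangle .$$
Antisymmetry gives $\langle A(x),x\rangle=0$ and $A(x_k')=s_k$. Thus $\Phi_0=b+A+\Psi$ is Lipschitz and $C$-monotone, and $\Phi_0(x_k')=t_k'$.

Choose a closed subspace $Z$ of finite codimension on which $G$, the $f_i$ and the $t_i'$ vanish, and which meets $\operatorname{span}(H\cup\{x_1',\dots,x_n'\})$ only in $0$. Let $E$ be a complement of $Z$ containing this span, and let $P$ be the projection onto $E$ along $Z$. Then $\Phi_0$ satisfies (3.1). Take an inner product on $E$ with $(x|x)\ge\|x\|^2$, and set
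$$\langle\Phi(x),h\rangle=\langle\Phi_0(x),h\rangle+\eta\,(Px|Ph)\,e .$$
For small $\eta>0$, all three assertions hold. □

The next lemma is the only place where nonreflexivity is used.

**Lemma 3.2.** *Let $Z$ be a nonreflexive Banach space. There are a linear subspace $W\subset Z\times Z^*$ and a functional $\ell\in Z^{**}$ such that*

(a) *$q(z,z^*)=-\ell(z^*)^2$ on $W$;*

(b) *$\ell(z^*)\ne0$ for some $(z,z^*)\in W$;*

(c) *if $[\omega,l]=0$ for all $l$ in $W_0:=\{(z,z^*)\in W\mid\ell(z^*)=0\}$, then $\omega\in W$.*

*Proof.* Suppose first that $Z$ has a weakly Cauchy basis $(b_n)$ and that $f(b_n)=1$ for some $f\in Z^*$ and all $n$. Put $b_0=0$ and $v_n=b_n-b_{n-1}$. For $z=\sum\alpha_ib_i$, put $v_n^*(z)=z_n=\sum_{i\ge n}\alpha_i$. The functionals $v_n^*$ are continuous, $v_n^*(v_k)=\delta_{nk}$, and $z_n\to0$. Moreover,
$$\sum_{n\le N}z_nv_n=\sum_{i<N}\alpha_ib_i+z_Nb_N\longrightarrow z .$$
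For $z^*\in Z^*$, put $z_n^*=\langle z^*,v_n\rangle$ and $\ell(z^*)=\lim\langle z^*,b_n\rangle=\sum z_n^*$. In particular, $z_n^*\to0$.

Let
$$W=\{(z,z^*)\mid z_n+z_n^*=z_{n+1}-z_{n+1}^*\ \text{ for all }n\}.$$
For $(z,z^*)\in W$, write $\beta_n=z_n-z_n^*$. Then $\beta_n\to0$ and $z_n+z_n^*=\beta_{n+1}$, so
$$4q(z,z^*)=\sum(\beta_{n+1}^2-\beta_n^2)=-\beta_1^2,\qquad 2\ell(z^*)=\sum(\beta_{n+1}-\beta_n)=-\beta_1 .$$
This proves (a). The pair $(v_1,-v_1^*)$ gives (b). The pairs $l_n=(v_n+v_{n+1},\,v_n^*-v_{n+1}^*)$ lie in $W_0$, and the equations defining $W$ are precisely $[\omega,l_n]=0$. This proves (c).

Next, suppose that a space $Z'$ admits such a pair $(W',\ell')$. We show that $Z$ admits one in each of two situations.

If $Z'$ is a closed subspace of $Z$, take
$$W=\{(z,z^*)\mid (z,z^*|_{Z'})\in W'\},\qquad \ell(z^*)=\ell'(z^*|_{Z'}).$$
Then (a) is clear, and (b) follows from the Hahn-Banach theorem. Since $W_0\supset\{0\}\times(Z')^\perp$, a pair $\omega$ as in (c) has its first component in $Z'$. Its restriction to $Z'$ is orthogonal to $W_0'$, so $\omega\in W$.

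If $Q:Z\to Z'$ is a continuous linear surjection, take
$$W=\{(z,Q^*y^*)\mid(Qz,y^*)\in W'\}.$$
Since $Q^*$ is an isomorphic embedding, we can choose $\ell\in Z^{**}$ with $\ell\circ Q^*=\ell'$. Then (a) and (b) are clear. Since $W_0\supset\ker Q\times\{0\}$, a pair $\omega$ as in (c) has the form $(z,Q^*y^*)$. The pair $(Qz,y^*)$ is orthogonal to $W_0'$, so again $\omega\in W$.

Finally, apply Proposition 2.4(iii). If $Z$ contains $\ell^1$, then a subspace of $Z$ maps onto $c_0$, and the first case applies to $c_0$ with the basis $b_n=(1,\dots,1,0,\dots)$. Otherwise $Z$ contains a weakly Cauchy basic sequence $(b_n)$ with $f(b_n)\to1$ for some $f\in Z^*$. After discarding finitely many terms and dividing by $f(b_n)$, the first case applies to its closed span. □

We can now show that, outside the scalar reflexive case, finitely many distance measurements cannot distinguish a finite monotone set from a maximal one.

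**Theorem 3.3.** *Suppose that either*

(A) *$m\ge2$ and $\dim X=\infty$, or*

(B) *$m=1$ and $X$ is nonreflexive.*

*Let $F$ and $\mathcal P$ be nonempty finite subsets of $X\times L(X,Y)$, with $F$ being $C$-monotone, and let $\varepsilon>0$. Then there is a maximal $C$-monotone mapping $M$ such that*
$$|d(p,M)-d(p,F)|\le3\varepsilon\qquad\forall p\in\mathcal P.\tag{3.5}$$
*In case* (A), *$M$ can be chosen single-valued, everywhere defined and Lipschitz.*

*Proof.* Write $F=\{a_1,\dots,a_n\}$. Choose finite sets $G\subset X^*$ and $H\subset X$ of norm-one elements such that the seminorm
$$|(x,t)|_0=\max\Big\{\max_{f\in G}|f(x)|,\ \max_{h\in H}\|\langle t,h\rangle\|\Big\}$$
satisfies $|p-a_i|_0\ge\|p-a_i\|-\varepsilon$ for all $p\in\mathcal P$ and all $i$. Note that $|\cdot|_0\le\|\cdot\|$. Fix $R>\max_{p\in\mathcal P}(\|p\|+d(p,F))$.

Take $P,E,x_i',\eta,\Phi$ from Lemma 3.1. Choose $\delta>0$ such that $\|x-x_i'\|\le\delta$ implies
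$$\|(x,\Phi(x))-(x_i',\Phi(x_i'))\|\le\varepsilon .$$
For $\kappa>0$, put $\gamma(x)=\kappa\min_i\|Px-x_i'\|$. For every $\kappa$, we shall construct a maximal $C$-monotone mapping $M$ with two properties:

1. $(x_i',\Phi(x_i'))\in M$ for all $i$.
2. Every $(x,t)\in M$ satisfies $t|_E=\Phi(x)|_E$ and $\gamma(x)\le c\|t\|$, where $c>0$ does not depend on $\kappa$.

These properties imply (3.5) for $\kappa=cR/\delta$. Indeed, property 1 gives $d(p,M)\le d(p,F)+\varepsilon$. For the other inequality, let $z=(x,t)\in M$. If $\|z\|>R$, then $\|p-z\|>d(p,F)$. If $\|z\|\le R$, property 2 gives $\|Px-x_i'\|\le\delta$ for some $i$, and also $|z-(Px,\Phi(Px))|_0=0$. Hence $|z-a_i|_0\le2\varepsilon$, and
$$\|p-z\|\ge|p-a_i|_0-2\varepsilon\ge d(p,F)-3\varepsilon .$$

*Case* (A). Choose $v\in\ker P$ and $g\in X^*$ with $g|_E=0$ and $g(v)=1$. Choose $y_0\in Y\setminus\mathbb Re$ with $e\pm y_0\in C$, and $\nu\in Y^*$ with $\nu(e)=0$ and $\nu(y_0)=1$. Define the Lipschitz mapping
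$$M(x)=\Phi(x)+\big(\lambda g(x)e+\gamma(x)y_0\big)\otimes g,\qquad\lambda=\frac{\kappa^2}{4\eta}.$$
Given $x,x'$, put $r=\|Px-Px'\|$ and $\sigma=g(x-x')$. By (3.2),
$$\langle M(x)-M(x'),x-x'\rangle\in(\eta r^2+\lambda\sigma^2)e+\sigma(\gamma(x)-\gamma(x'))y_0+C .$$
This set lies in $C$, because
$$|\sigma(\gamma(x)-\gamma(x'))|\le\kappa r|\sigma|\le\eta r^2+\lambda\sigma^2 .$$
So $M$ is $C$-monotone, and it is maximal by continuity. Property 1 is clear. By (3.1), $\langle\Phi(x),v\rangle=0$. Thus $\gamma(x)=\nu(\langle M(x),v\rangle)$, which gives property 2 with $c=\|\nu\|\|v\|$.

*Case* (B). The space $Z=\ker P$ is nonreflexive. Take $(W,\ell)$ from Lemma 3.2, and extend functionals on $Z$ by zero on $E$. With $\tau=\eta/\kappa^2$, define
$$M=\{(x+\tau z,\ \Phi(x)+z^*)\mid x\in E,\ (z,z^*)\in W,\ \ell(z^*)=\gamma(x)\}.$$
Property 1 is clear. Since $\Phi(x)$ vanishes on $Z$, property 2 holds with $c=\|\ell\|$. By Lemma 3.2(a) and (3.2), the value of $q$ at the difference of two points of $M$ is
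$$\langle\Phi(x)-\Phi(x'),x-x'\rangle-\tau(\gamma(x)-\gamma(x'))^2\ge0 .$$

It remains to prove maximality. Every point of $X\times X^*$ can be written as $(x+\tau z,x^*+z^*)$ with $x\in E$, $x^*\in Z^\perp$ and $\omega=(z,z^*)\in Z\times Z^*$. Suppose that adjoining this point to $M$ preserves monotonicity. Then
$$\langle x^*-\Phi(x'),x-x'\rangle+\tau q(\omega-\omega')\ge0\tag{3.6}$$
for all $x'\in E$ and all $\omega'=(y,y^*)\in W$ with $\ell(y^*)=\gamma(x')$. By Lemma 3.2(b), such an $\omega'$ exists for each $x'$.

For $l\in W_0$ and $s\in\mathbb R$, we may replace $\omega'$ by $\omega'+sl$. Polarizing Lemma 3.2(a) gives $[\omega',l]=q(l)=0$, so
$$q(\omega-\omega'-sl)=q(\omega-\omega')-s[\omega,l].$$
As $s$ is arbitrary, $[\omega,l]=0$. Hence $\omega\in W$ by Lemma 3.2(c), and (3.6) becomes
$$\langle x^*-\Phi(x'),x-x'\rangle\ge\tau\big(\ell(z^*)-\gamma(x')\big)^2\qquad\forall x'\in E .$$
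Taking $x'=x$ gives $\ell(z^*)=\gamma(x)$. Taking $x'=x+sh$ with $h\in E$ and letting $s\to0^\pm$ gives $x^*=\Phi(x)$. So the point belongs to $M$. □

**Corollary 3.4.** *Let $X^*$ be separable, and assume* (A) *or* (B). *Let $F_n$ be finite $C$-monotone sets and let $b_n\in F_n$. Then there are maximal $C$-monotone mappings $T_n\ni b_n$ with the same upper and lower limits as $F_n$. In case* (A), *they can be chosen single-valued, everywhere defined and Lipschitz.*

*Proof.* Let $(p_k)$ be dense in $X\times L(X,Y)$. Apply Theorem 3.3 to $F_n$, with $\mathcal P=\{p_1,\dots,p_n,b_n\}$ and $\varepsilon=1/n$. Translate the resulting graph by a vector of norm at most $4/n$ so that it contains $b_n$. Distance functions are 1-Lipschitz, so $d(p,T_n)-d(p,F_n)\to0$ for every $p$. □

## 4. Graphical limits of maximal monotone mappings

We now turn to the remaining scalar case. The first lemma is due to García and Lassonde [6]. We include a proof because we need it for nets.

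**Lemma 4.1.** *Let $X$ be reflexive and let $T_\alpha\subset X\times X^*$ be maximal monotone. If $T=\liminf T_\alpha$ is nonempty, then it is representable.*

*Proof.* For a convex combination $z'=\sum\lambda_ia_i$, put
$$\Delta=\sum\lambda_iq(a_i)-q(z')=\tfrac12\sum_{i,j}\lambda_i\lambda_jq(a_i-a_j).$$
If all $a_i\in T$, then $\Delta\ge0$. Let $\psi$ be the lower semicontinuous convex hull of the function equal to $q$ on $T$ and to $+\infty$ elsewhere. As $q$ is continuous, $\psi\ge q$, with equality on $T$.

Suppose that $\psi(z)=q(z)$, and let $\varepsilon>0$. Some convex combination of points $a_i\in T$ satisfies $\|z'-z\|<\varepsilon$ and $\Delta<\varepsilon^2$. For all large $\alpha$, the same holds with points $a_i\in T_\alpha$. Then every $b\in T_\alpha$ satisfies
$$q(b-z')=\sum\lambda_iq(b-a_i)-\Delta>-\varepsilon^2 .$$
Proposition 2.4(i) gives $d(z,T_\alpha)<2\varepsilon$. Hence $z\in T$. □

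For the converse, we exclude each point outside $T$ by adjoining a point that is not monotonically related to it. The adjoined points must be monotone among themselves, and each must stay bounded as more are added.

**Lemma 4.2.** *Let $\dim X=\infty$. Every representable set $T\subset X\times X^*$ is the graphical limit of a net of Lipschitz monotone mappings $X\to X^*$. If $X^*$ is separable, a sequence suffices.*

*Proof.* Let $\psi$ represent $T$. For each $p\notin T$, fix a continuous affine minorant of $\psi$,
$$A_p(x,x^*)=\langle v_p^*,x\rangle+\langle v_p^{**},x^*\rangle-s_p,$$
with $A_p(p)>q(p)$. Note that $A_p\le q$ on $T$. Put $R_p=2+|s_p|+\|v_p^*\|+\|v_p^{**}\|$.

Let $\mathcal P\subset X\times X^*$ be finite. For $p\in\mathcal P\setminus T$, Proposition 2.4(iv) gives $v_p\in X$ such that $\omega_p=(v_p,v_p^*)$ satisfies
$$1+|s_p|+\|\omega_p\|\le R_p,\qquad [\omega_p,a]-s_p=A_p(a)\quad\forall a\in\mathcal P .$$
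Apply Lemma 2.5 to the components of the points of $\mathcal P$ and of the $\omega_p$. Index the resulting pairs by $0$ and by $p\in\mathcal P\setminus T$. Define
$$w_p=\omega_p+\big(\sigma_pu_p+R_pu_0,\ u_p^*-R_pu_0^*\big),\qquad\sigma_p=s_p-q(\omega_p)+R_p^2 .$$
Then $q(w_p)=s_p$, and therefore
$$q(a-w_p)=q(a)-A_p(a)\qquad\forall a\in\mathcal P.\tag{4.1}$$
For $p\ne p'$, we have $|[\omega_p,\omega_{p'}]|\le2\|\omega_p\|\|\omega_{p'}\|$, and so
$$q(w_p-w_{p'})=s_p+s_{p'}-[\omega_p,\omega_{p'}]+2R_pR_{p'}\ge0 .$$
Thus $(\mathcal P\cap T)\cup\{w_p\mid p\in\mathcal P\setminus T\}$ is monotone. For $\varepsilon>0$, Lemma 3.1 gives a Lipschitz monotone mapping $\Phi_{\mathcal P,\varepsilon}$ whose graph comes within $\varepsilon$ of each point of this set.

By (4.1), $q(p-w_p)=q(p)-A_p(p)$ is a negative number independent of $\mathcal P$. Also, $\|w_p\|$ is bounded in terms of $R_p$ alone. Since $q$ is uniformly continuous on bounded sets, there is $r_p>0$, depending only on $p$, such that
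$$q(z-w)<0\quad\text{whenever }\|z-p\|\le2r_p\text{ and }\|w-w_p\|\le r_p .$$
By monotonicity,
$$d(p,\Phi_{\mathcal P,\varepsilon})\ge2r_p\qquad\text{if }p\in\mathcal P\setminus T\text{ and }\varepsilon\le r_p.\tag{4.2}$$

Choose a set $D$ such that $D\cap T$ is dense in $T$ and the open balls of radius $r_p$ about the points $p\in D\setminus T$ cover the complement of $T$. Let $\mathcal P$ increase through the finite subsets of $D$, and let $\varepsilon\downarrow0$. The lower limit of $\Phi_{\mathcal P,\varepsilon}$ contains $T$, and by (4.2) the upper limit is contained in $T$.

If $X^*$ is separable, the Lindelöf property allows $D$ to be countable. The index set then has a cofinal sequence. □

We can now state the main result.

**Theorem 4.3.** *Let $X$ be an infinite-dimensional Banach space and let $T\subset X\times L(X,Y)$ be nonempty.*

(i) *If $m=1$ and $X$ is reflexive, then $T$ is the graphical limit of a net of maximal monotone mappings if and only if $T$ is representable.*

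(ii) *If $m=1$ and $X$ is nonreflexive, or if $m\ge2$, then $T$ is the graphical limit of a net of maximal $C$-monotone mappings if and only if $T$ is closed and $C$-monotone.*

*If $X^*$ is separable, "net" may be replaced by "sequence". In* (i), *and in* (ii) *for $m\ge2$, the approximating mappings can be chosen single-valued, everywhere defined and Lipschitz.*

*Proof.* Part (i) follows from Lemmas 4.1 and 4.2. Necessity in (ii) was noted after Definition 2.2.

For sufficiency, choose a dense set $D\subset X\times L(X,Y)$ with $D\cap T$ dense in $T$, and take $D$ countable if $X^*$ is separable. For each finite $\mathcal P\subset D$ meeting $T$ and each $\varepsilon>0$, let $M_{\mathcal P,\varepsilon}$ be given by Theorem 3.3 with $F=\mathcal P\cap T$. As $\mathcal P$ increases and $\varepsilon\downarrow0$,
$$d(p,M_{\mathcal P,\varepsilon})\longrightarrow d(p,T)$$
for all $p\in D$, and hence for all $p$. Since $T$ is closed, this gives graphical convergence. If $D$ is countable, pass to a cofinal sequence. □

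The next consequence needs no separability.

**Corollary 4.4.** *A Banach space $X$ is reflexive if and only if every nonempty lower limit of a sequence of maximal monotone mappings $X\to2^{X^*}$ is representable.*

*Proof.* One direction is Lemma 4.1. Let $X$ be nonreflexive, and fix $x_0\ne0$. Put
$$F=\{(0,0),(x_0,0)\},\qquad p=(x_0/2,0).$$
Theorem 3.3, with $\mathcal P=F\cup\{p\}$ and $\varepsilon=1/n$, gives a sequence whose lower limit contains $F$ but not $p$. Every representable set containing $F$ contains $p$, because $0=q(p)\le\psi(p)\le0$ by convexity. □

**Remark 4.5.** The mappings $\Phi$ in Lemma 4.2 are of type (D). Indeed, their ranges are finite-dimensional. Given $(x^{**},x^*)$, we can therefore choose $x\in X$ with $\langle x^{**}-x,x^*-\Phi(x)\rangle=0$. This is Simons's property (NI), which is equivalent to type (D) by [18]. Combining Lemma 4.2 with [8], we see that, in every infinite-dimensional space with separable dual, the nonempty graphical limits of sequences of maximal monotone mappings of type (D) are exactly the representable mappings.

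## 5. Upper convergence of the solution sets under graphical convergence

By Theorem 4.3, a graphical limit may have lost almost all of its points. The solutions should therefore be compared with a larger set than $I(T,K)$. Let $I^\sharp(T,K)$ be the set of $x\in K$ for which there are $\mu\in B$ and $x^*\in X^*$ with
$$\langle x^*,y-x\rangle\ge0\quad\forall y\in K,\qquad\qquad \langle\mu\circ t-x^*,y-x\rangle\ge0\quad\forall(y,t)\in T.\tag{5.1}$$
For $C$-monotone $T$, this says that $x$ solves the scalar variational inequality for some monotone extension of some scalarization of $T$.

Recall from [3] that a sequence $T_n$ is *uniformly bounded* if $t_n\in T_n(x_n)$ is bounded whenever $x_n$ is bounded.

**Lemma 5.1.** *Let $T_n$ be $C$-monotone and converge graphically to $T$, and let $K_n$ and $K$ be closed and convex. Suppose that either*

(i) *$K_n=K$ for all $n$, and the domain of $T$ meets $\operatorname{int}K$, or*

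(ii) *$K_n\to K$ in the sense of Painlevé-Kuratowski, and $T_n$ is uniformly bounded.*

*Then $\limsup I(T_n,K_n)\subset I^\sharp(T,K)$.*

*Proof.* Along a subsequence, let $x_n\in I(T_n,K_n)$ converge to $x$, and let $t_n\in T_n(x_n)$ be the corresponding operators. Then $x\in K$. Separate the convex set $\{\langle t_n,y-x_n\rangle\mid y\in K_n\}$ from $-\operatorname{int}C$. This gives $\mu_n\in B$ such that $x_n^*=\mu_n\circ t_n$ satisfies
$$\langle x_n^*,y-x_n\rangle\ge0\qquad\forall y\in K_n.\tag{5.2}$$

Under (ii), the sequence $x_n^*$ is bounded. Under (i), take $(y_n,s_n)\in T_n$ converging to some $(y,s)\in T$ with $y\in\operatorname{int}K$. For some $r>0$ and all large $n$, the ball of radius $r$ about $y_n$ lies in $K$. By (5.2) and monotonicity,
$$r\|x_n^*\|\le\langle x_n^*,y_n-x_n\rangle\le\mu_n(\langle s_n,y_n-x_n\rangle).$$
So $x_n^*$ is bounded in this case too.

Let $(\mu,x^*)$ be a cluster point of $(\mu_n,x_n^*)$, with the weak* topology on $X^*$. Every point of $K$ is a norm limit of points of $K_n$, and every point of $T$ is a norm limit of points of $T_n$. Passing to the limit in (5.2) and in the monotonicity of $\mu_n\circ T_n$ gives (5.1). □

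For two or more criteria, this inclusion cannot be improved for any limit mapping.

**Theorem 5.2.** *Let $\dim X=\infty$, let $X^*$ be separable, and let $m\ge2$. Let $K$ be closed and convex, and let $T$ be a closed $C$-monotone mapping whose domain meets $\operatorname{int}K$. For $x\in K$, the following are equivalent:*

(i) *$x\in I^\sharp(T,K)$;*

(ii) *$x\in\limsup I(T_n,K)$ for some maximal $C$-monotone mappings $T_n$ converging graphically to $T$;*

(iii) *$x\in I(T_n,K)$ for all $n$, for some Lipschitz $C$-monotone mappings $T_n:X\to L(X,Y)$ converging graphically to $T$.*

*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) by Lemma 5.1. Assume (i), and take $\mu,x^*$ as in (5.1). Let $(x_i,t_i)_{i\ge1}$ be dense in $T$, and fix $y_0\ne0$ in $\ker\mu$. Put
$$v_i=\langle e\otimes x^*-t_i,\,x-x_i\rangle,\qquad z_i=v_i-\mu(v_i)e .$$
Then $\mu(z_i)=0$, and $\mu(v_i)\ge0$ by (5.1).

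Given $n$, apply Lemma 2.5 to the points $x,x_1,\dots,x_n$, the functional $x^*$ and the components of $t_1,\dots,t_n$. Define
$$\bar t_n=e\otimes x^*+n\sum_{i=1}^nz_i\otimes u_i^*+n\,y_0\otimes u_0^*,$$
$$F_n=\{(x_i+u_i/n,\ t_i)\mid i\le n\}\cup\{(x,\bar t_n)\}.$$
The first $n$ points form a $C$-monotone set, because $\langle t_j,u_i\rangle=0$. Moreover,
$$\langle\bar t_n-t_i,\ x-x_i-u_i/n\rangle=v_i-z_i=\mu(v_i)e\in C .$$
Thus $F_n$ is $C$-monotone. Since $\langle\bar t_n,u_0\rangle=ny_0$, we have $\|\bar t_n\|\to\infty$, and so $F_n\to T$.

Corollary 3.4 gives Lipschitz $C$-monotone mappings $T_n\to T$ with $T_n(x)=\bar t_n$. Finally, $\mu\circ\bar t_n=x^*$, and $\mu<0$ on $-\operatorname{int}C$. Hence $x\in I(T_n,K)$. □

We now determine when $I^\sharp$ can be replaced by $I$.

**Theorem 5.3.** *Let $X^*$ be separable. The following are equivalent:*

(i) *Whenever maximal $C$-monotone mappings $T_n$ converge graphically to a nonempty-valued mapping $T$, and $K$ is closed and convex with nonempty interior, we have $\limsup I(T_n,K)\subset I(T,K)$.*

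(ii) *Either $\dim X<\infty$, or $m=1$ and $X$ is reflexive.*

*If* (ii) *fails, then* (i) *fails with $K$ bounded and with all solution sets nonempty.*

*Proof.* Suppose first that $\dim X<\infty$. Along a subsequence, let $x_n\in I(T_n,K)$ converge to $x$, with corresponding operators $t_n$. Let $h$ run through a basis of $X$ and the negatives of its vectors. Since $T(x+h)\ne\emptyset$, there are convergent points $(y_n,s_n)\in T_n$ with $y_n-x_n\to h$. For $\mu\in B$, monotonicity bounds $\langle\mu\circ t_n,y_n-x_n\rangle$ from above. Hence $\mu\circ t_n$ is bounded. As $B$ spans $Y^*$, so is $t_n$. Any cluster point of $t_n$ belongs to $T(x)$ and shows that $x\in I(T,K)$, as in [4].

Suppose next that $m=1$ and $X$ is reflexive. By Lemma 4.1, $T$ is represented by some $\psi$, so its values are closed and convex. We check that $T$ is maximal. Otherwise, some $(x,x^*)\notin T$ can be adjoined to $T$ without destroying monotonicity. Choose $h\in X$ with
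$$\langle x^*,h\rangle>\sup_{t\in T(x)}\langle t,h\rangle ,$$
and take $t_k\in T(x+h/k)$. Monotonicity gives $\langle t_k,h\rangle\ge\langle x^*,h\rangle$. By Proposition 2.4(ii), a subsequence of $t_k$ converges weakly to some $t$. Since $\psi$ is weakly lower semicontinuous, $t\in T(x)$. This contradicts the choice of $h$. So $T$ is maximal, whence $I^\sharp(T,K)=I(T,K)$, and Lemma 5.1 gives (i).

Finally, suppose that (ii) fails. Then (A) or (B) holds. Choose $f,g\in X^*$ and $u,v,w\in X$, with $w\ne0$, such that
$$g(u)=f(v)=1,\qquad g(v)=f(u)=g(w)=f(w)=0 .$$
For $\beta>\|u\|+\|v\|+\|w\|$, put
$$K=\{x\mid\|x\|\le\beta,\ d(x,\mathbb Rw)\le\beta g(x)\}.$$
This bounded closed convex set contains $0$, $w$ and $u\pm v$, and has $u$ in its interior. Define
$$T=\{(x,\ e\otimes(g+2sf))\mid s=\pm1,\ sf(x)\ge0\}\ \cup\ \{(w,\ e\otimes g)\}.$$
Then $T$ is closed and nonempty-valued. It is $C$-monotone, being contained in $e\otimes\partial(g+2|f|)$. Since $g\ge0$ on $K$, we have $w\in I(T,K)$. On the other hand, $\langle e\otimes(g+2sf),u-sv\rangle=-e$ for $s=\pm1$, so $0\notin I(T,K)$.

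Let $a_i=(x_i,t_i)$ be dense in $T$. Choose $g_n\in X^*$ of norm $1/\beta$ that vanishes at $w,x_1,\dots,x_n$ and at the first $n$ terms of a fixed dense sequence in $X$. Put $b_n=(0,\ e\otimes(g+g_n))$. The set $F_n=\{a_1,\dots,a_n,b_n\}$ is $C$-monotone. The sequence $g_n$ is weak* null and has constant norm, so $b_n$ has no convergent subsequence. Hence $F_n\to T$.

By Corollary 3.4, there are maximal $C$-monotone mappings $T_n\to T$ with $b_n\in T_n$. For $y\in K$,
$$|g_n(y)|\le d(y,\mathbb Rw)/\beta\le g(y).$$
Therefore $0\in I(T_n,K)$ for every $n$, and (i) fails. □

Uniform boundedness and compactness of $K$ do not rescue upper convergence when $m=2$.

**Example 5.4.** Let $X=\ell^2$, with unit vectors $\mathbf e_k$ and coordinates $x_k$, and let $C=\mathbb R^2_+$. Put $\chi(s)=\max\{-1,\min\{1,s\}\}$. For $n\ge3$, define
$$\Phi_n(x)=\chi(nx_1)\mathbf e_1+\frac{x_2-1}{n}\mathbf e_2,\qquad\gamma_n(x)=\big(1-|\chi(nx_1)|\big)\chi(x_2),$$
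$$T_n(x)=\Big(\Phi_n(x)+\chi(nx_n)\mathbf e_n,\ \ \Phi_n(x)+\chi\big(nx_n-\gamma_n(x)\big)\mathbf e_n\Big).$$
These mappings are Lipschitz and uniformly bounded, and the first component is monotone.

For the second component, let $\Delta$ denote the increment between two points, and put $\theta=\chi(nx_n-\gamma_n)$. The inequality $(\chi(s)-\chi(s'))(s-s')\ge(\chi(s)-\chi(s'))^2$ gives
$$\langle\Delta\Phi_n,\Delta x\rangle\ge\frac{(\Delta\gamma_n)^2}{2n},\qquad \Delta\theta\,\Delta x_n\ge\frac{(\Delta\theta)^2+\Delta\theta\,\Delta\gamma_n}{n}\ge-\frac{(\Delta\gamma_n)^2}{4n}.$$
Adding these shows that the second component is monotone as well.

The graphical limit of $T_n$ is the nonempty- and compact-valued mapping
$$T(x)=\{(s\mathbf e_1,s\mathbf e_1)\mid |s|\le1,\ sx_1=|x_1|,\ (1-|s|)x_2=0\}.$$
Indeed, along a norm convergent sequence of graph points, both coefficients of $\mathbf e_n$ tend to $0$. This forces $\gamma_n\to0$, so the limit lies in $T$. Conversely, a point of $T$ is approximated by replacing $x_n$ by $0$ and, if $x_1=0$, replacing $x_1$ by $s/n$.

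Take $K=\{a\mathbf e_1+b\mathbf e_2\mid|a|\le1,\ 0\le b\le1\}$. On $K$, both criteria of $T_n$ act as $\Phi_n$, while a solution for $T$ requires $s=0$. Thus
$$I(T_n,K)=\{\mathbf e_2\}\quad\text{for all }n\ge3,\qquad I(T,K)=\{0\}.$$
All hypotheses of [4, Corollary 3.3] hold, but its conclusion does not.

**Remark 5.5.** For $m=1$ and reflexive $X$, the conclusion of [4, Corollary 3.3] does hold for uniformly bounded maximal monotone mappings that converge graphically to a nonempty-valued limit, and for closed convex sets $K_n\to K$. This follows from Lemma 5.1(ii), because the limit is maximal by the proof of Theorem 5.3. We have not settled the corresponding uniformly bounded statement for $m=1$ and nonreflexive $X$.
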